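# ADEV with General Recursion: Soundness Criteria Beyond Local Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

ADEV transforms a probabilistic program into an estimator of the derivative of its expected value. Its correctness theorem excludes recursion and assumes local domination of an integrand. We extend ADEV to general recursion by limiting how often it enumerates, and show that the translation preserves almost-sure termination. We then prove three correctness theorems. They concern *admissible* parameters, at which the program halts almost surely and both it and its sampled derivative estimator have finite means.

First, on an interval of admissible parameters, uniform integrability can replace domination, and the estimator is always unbiased outside a meagre set. Second, suppose the program's scores and return values span a finite-dimensional space of functions of the parameter. Then, at almost every admissible parameter, the estimator's mean is the approximate derivative of the loss, and hence its derivative if that exists. Third, suppose the draws are uniformly regular and the return value and its derivative are bounded. Then the estimator is unbiased at any admissible parameter where the number $T$ of parameter-dependent draws satisfies $\mathbb P(T>n)=o(n^{-1/2})$. For nondegenerate draws with integrable score, and almost-sure termination nearby, this tail condition is also necessary for correctness with all bounded return values.

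## 1 Introduction

Many objectives in learning and simulation are expected values of programs that run for a random number of steps. Examples include the reward of an episode, the length of a busy period and the size of a branching population. Gradient-based optimization of such an objective calls for unbiased estimates of its derivative.

ADEV, due to Lew, Huot, Staton and Mansinghka [14], derives these estimates automatically for a higher-order language. Its main theorem has two restrictions. The language has no general recursion, and Lew et al. leave open how to obtain an algorithm and a proof that allow it. The user must also verify a local domination condition.

Recursion introduces real failures. Consider this program, started with $n=x=0$:

```
walk θ n x = if x = 1 or x < -4·n^(3/4) then return 1
             else do { b ← flip_REINFORCE θ;
                       walk θ (n+1) (if b then x+1 else x-1) }
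```

For every $\theta\in(0,1)$ it halts almost surely and returns $1$, so its expectation has derivative $0$. ADEV's estimator has finite moments of all orders at every $\theta$. Yet at $\theta=1/2$ its mean exceeds $1.99$ (Example 6.6).

This paper determines how large such a set of failures can be, and how to rule out failure at a given parameter.

***Contributions.*** Admissibility is as in the abstract (Definition 3.3).

1. **General recursion.** An enumeration budget makes the translation halt almost surely whenever its source does (Lemma 3.2).
2. **Generic correctness.** On an interval of admissible parameters, uniform integrability suffices in place of domination. Without it, the failures still form a meagre set (Theorem 4.1). This set can have positive measure (Example 4.3).
3. **Correctness almost everywhere.** For programs of *finite rank*, ADEV is correct at almost every admissible parameter where the loss is differentiable (Theorem 5.4). No bound that is uniform, or even integrable, in the parameter is assumed.
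4. **A sharp running-time criterion.** For regular draws and a return value bounded together with its derivative, the condition $\mathbb P(T>n)=o(n^{-1/2})$ at one admissible parameter gives correctness there. A stronger tail bound handles unbounded return values (Theorem 6.3). Under the additional assumptions in the abstract, the square-root condition is exact (Theorem 6.5).

The analysis behind item 2 is classical. Items 3 and 4 are the main new results.

***Key challenges.***

1. **Challenge: Enumeration need not terminate.** Exploring both outcomes of every coin can make an almost surely finite loop infinite.

   **Solution: A budget.** The translation enumerates a bounded number of coins on each path and samples the rest (Section 3).

2. **Challenge: The estimator may see none of the change in the loss.** A trace's contribution can change abruptly on a tiny interval of parameters and be nearly flat elsewhere.

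   **Solution: A Remez inequality.** In finite rank, a trace's derivative on most of an interval controls its variation on most of that interval (Section 5).

3. **Challenge: Long runs amplify small perturbations.** Likelihood ratios between nearby parameters become large.

   **Solution: Stopping the likelihood ratio.** We stop it before it moves far from $1$, and bound the discarded probability under both parameters (Section 6).

## 2 Background: ADEV

### 2.1 Source Language

The language of [14] is a simply typed $\lambda$-calculus with products, Booleans, naturals and conditionals. It has three *smooth* numeric types, $\mathbb R$, $\mathbb R_{>0}$ and $(0,1)$, and a *non-smooth* copy of each.

The smooth primitives are arithmetic, $\exp$, $\log$, $\sin$, $\cos$ and natural powers. They are analytic, and we take them to be typed so that they are applied only within their domains. Comparisons accept only non-smooth values. A non-smooth value can be coerced to a smooth one, but no primitive goes the other way. We allow arbitrary Borel operations on discrete and non-smooth values.

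The monadic type $P\,\tau$ has `return`, sequencing and six primitive draws:

- `flip_REINFORCE`, `geometric_REINFORCE` and `normal_REINFORCE` take smooth parameters and return discrete or non-smooth values.
- `flip_ENUM` is a coin with a different derivative rule.
- `uniform` returns a non-smooth value in $(0,1)$.
- `normal_REPARAM` draws a standard normal $\epsilon$ and returns the smooth value $\mu+\sigma\epsilon$.

The operator $\mathbb E:P\,\mathbb R\to\widetilde{\mathbb R}$ turns a program into an estimator of its mean. Estimators can also be built with `exact` and `minibatch`, and combined by sum, product and exponential. A main program maps a smooth parameter $\theta$ to an estimator, whose mean is the *loss* $L(\theta)$.

### 2.2 The Macro and Its Correctness Theorem

The macro $\mathcal D$ replaces smooth values by dual numbers and puts monadic code in continuation-passing style. A continuation produces a random pair $(y,\delta)$, consisting of a value and a tangent. The final continuation returns its argument. Draws are translated as follows, with primes denoting tangents.

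- A `REINFORCE` draw samples $x$ from its density $\rho$, obtains $(y,\delta)$ from the continuation, and returns $(y,\ \delta+y\,(\log\rho(x))')$.
- `uniform` and `normal_REPARAM` sample, then pass their result to the continuation. In the second case the result is a dual number.
- `flip_ENUM` with bias $\beta$ runs both continuations independently and returns
$$\big(\beta y_1+(1-\beta)y_2,\ \ \beta\delta_1+(1-\beta)\delta_2+\beta'(y_1-y_2)\big).\tag{1}$$

The macro also produces a *witness*, a function of $\theta$ and a random seed whose integral over the seed is $L(\theta)$. A function of these two arguments is *locally dominated* if, near each $\theta$, its absolute value is bounded by one integrable function of the seed. The main result of Lew et al. [14, Theorem 6.1] states that, if the loss exists everywhere and the witness's derivative is locally dominated, then the tangent output is unbiased for $L'$.

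## 3 Extending ADEV to General Recursion

### 3.1 Syntax and Algorithm

We add recursive functions $\mathtt{fix}\,f\,x.\,t$ at all function types. Evaluation is call-by-value, and monadic terms are suspended until they are run. We set
$$\mathcal D\{\mathtt{fix}\,f\,x.\,t\}=\mathtt{fix}\,f\,x.\,\mathcal D\{t\}.$$

Every continuation now takes an additional natural number, its *budget*, initially $K$. With budget $k>0$, `flip_ENUM` uses (1) and gives each branch budget $k-1$. With budget $0$, it acts as `flip_REINFORCE`. Other constructs pass the budget along unchanged. If no source run makes more than $K$ enumerated flips, this is the original algorithm.

Evaluation never inspects a smooth value. A main program therefore either diverges for all $\theta$, or evaluates to one finite expression in the estimator combinators. The leaves of that expression have the form $\mathbb E\,p$, since `exact` and `minibatch` can be regarded as special cases.

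The translated combinators implement the sum, product and chain rules on means [14, Section 3]. So the whole program is correct wherever its leaves are, and the same holds for approximate derivatives. From now on we consider one program $\lambda\theta.\,\mathbb E\,p$, with $\theta$ in an open interval $I$.

### 3.2 Traces and Termination

A *trace* is the sequence of outcomes drawn during a halting run. For `normal_REPARAM` it records $\epsilon$. Primes now denote derivatives in $\theta$.

**Lemma 3.1 (trace form).** *There are a $\sigma$-finite space $(\Omega,\mu)$ of traces, independent of $\theta$, and jointly measurable functions $W(\theta,\omega)>0$ and $Y(\theta,\omega)$, analytic in $\theta$, with the following properties. At parameter $\theta$, the source produces $\omega$ with density $W$ and returns $Y$. The translation with budget $0$ has the same trace distribution and returns $(Y,\Delta)$, where*
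$$S=W'/W,\qquad \Delta=Y'+YS.$$

*Proof.* Fix a sequence of outcomes and evaluate symbolically. Represent each smooth value by an expression built from $\theta$, constants and smooth primitives. No primitive turns a smooth value into a discrete or non-smooth one. By induction on evaluation steps, all discrete and non-smooth values are independent of $\theta$. So are the choice of the next step and the kind of the next draw.

The halting sequences thus form one set $\Omega$. It is Borel, by the same induction, in a countable disjoint union of products of outcome spaces. Let $\mu$ be built from Lebesgue and counting measure on these products. The returned expression is $Y$, and the product of the primitive densities is $W$. Both are analytic, and each density is positive on its outcome space.

The macro commutes with substitution and with unfolding `fix`. After administrative reductions of continuations, the translation therefore follows the same steps. By the chain rule it carries $(e,e')$ in place of each smooth expression $e$. It reaches $(Y,Y')$, and each `REINFORCE` draw then adds $Y(\log\rho)'$ to the tangent. These additions sum to $YS$. ∎

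We call $S$ the *score*, and write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation at $\theta$.

**Lemma 3.2 (budgeted enumeration).** *Suppose the source halts almost surely at $\theta$. Then so does the translation, for every $K$. If $Y$ and $\Delta$ are integrable, its output is distributed as a conditional expectation of $(Y,\Delta)$.*

*Proof.* Generate all branches of the translated run. They form a tree with at most $2^K$ branches, some possibly infinite. Walk down this tree, taking the first branch of each enumerated flip with probability $\beta$. The resulting path is distributed as a source run.

Given the tree, every branch has positive probability of being followed. Hence almost surely all branches halt.

Now compute the budget-$0$ output along the chosen path. At an enumerated flip, the two possibilities are
$$(y_1,\ \delta_1+y_1\beta'/\beta)\quad\text{and}\quad(y_2,\ \delta_2-y_2\beta'/(1-\beta)).$$
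Their average with weights $\beta$ and $1-\beta$ is (1). Every other draw acts linearly on $(y,\delta)$, with coefficients determined by the tree. By induction on the tree, averaging over the walk gives the budget-$K$ output. ∎

Put $f=WY$, so that $f'=W\Delta$. Whenever the integrals converge absolutely, write
$$L(\theta)=\int f(\theta,\omega)\,d\mu,\qquad g(\theta)=\int f'(\theta,\omega)\,d\mu.$$
Divergent runs contribute $0$ to $L$.

**Definition 3.3 (admissibility and correctness).** A parameter $\theta$ is *admissible* if the source halts almost surely at $\theta$ and $\mathbb E_\theta(|Y|+|\Delta|)<\infty$. ADEV is *correct at $\theta$* if, in addition, $L'(\theta)$ exists and equals $g(\theta)$.

By Lemma 3.2, correctness at $\theta$ means that, for every budget, the translation halts almost surely and is unbiased for $L'(\theta)$.

## 4 Warm-up: Correctness at Generic Parameters

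For $M>0$, let $R(\theta,M)=\mathbb E_\theta(|\Delta|-M)_+$.

**Theorem 4.1 (generic correctness).** *Suppose every $\theta\in I$ is admissible. ADEV is correct at every $\theta_0$ satisfying*
$$\lim_{M\to\infty}\ \limsup_{\theta\to\theta_0}R(\theta,M)=0.\tag{2}$$
*This includes every point near which $\mathbb E_\theta\Delta^2$ is bounded. Moreover, (2) holds outside a meagre subset of $I$.*

*Proof.* Let $g_M(\theta)$ be the mean of $\Delta$ clipped to $[-M,M]$. The probability densities $W(\theta,\cdot)$ depend continuously on $\theta$ in $L^1(\mu)$, by Scheffé's lemma. Since $\Delta$ is continuous in $\theta$, so is $g_M$.

We have $|g-g_M|\le R(\cdot,M)$, and $R(\theta_0,M)\to0$ by admissibility. Thus (2) makes $g$ continuous at $\theta_0$. It also bounds $\mathbb E_\theta|\Delta|\le M+R(\theta,M)$ near $\theta_0$. Fubini's theorem now gives
$$L(\theta)-L(\theta_0)=\int_{\theta_0}^{\theta}g$$
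for nearby $\theta$, so $L'(\theta_0)=g(\theta_0)$. The second assertion follows from $R(\theta,M)\le\mathbb E_\theta\Delta^2/M$.

By Fatou's lemma, the sets $A_{j,M}=\{\theta:R(\theta,M)\le1/j\}$ are closed in $I$, for positive integers $j,M$. Their boundaries have meagre union. For each $j$, these sets cover $I$ as $M$ varies. A point outside all the boundaries is therefore interior to some $A_{j,M}$ for every $j$, and so satisfies (2). ∎

The complement of a meagre set is dense, which gives an exact criterion for smooth losses.

**Corollary 4.2.** *If every $\theta\in I$ is admissible and $L$ is $C^1$, then ADEV is correct throughout $I$ if and only if $g$ is continuous.*

**Comparison with local domination.** Suppose $|f'(\theta,\cdot)|\le m\in L^1(\mu)$ on a compact neighbourhood $U$ of $\theta_0$. For $\theta\in U$,
$$R(\theta,M)\le\int\big(m-M\inf_U W\big)_+\,d\mu\longrightarrow0.$$
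So domination implies (2).

The converse fails even without recursion. Let $\sigma(z)=1/(1+e^{-z})$. Draw a standard normal $x$ and a uniform $u$, and return $\sigma((\theta-x)/u)$. For $x\in U$, the supremum of $\Delta$ over $U$ is $1/(4u)$, so domination fails at every parameter. But $0\le\Delta\le1/(4u)$, and $\mathbb E_\theta[\Delta\mid u]\le1$ because the normal density is at most $1$. Hence $R(\theta,M)\le1/(4M)$, and ADEV is correct everywhere.

The witness of [14] differs from $f$ in adding the two branches of each flip before absolute values are taken. Its domination makes $L$ of class $C^1$ and $g$ continuous, so admissible programs meeting that hypothesis fall under Corollary 4.2. Some integrability assumption is needed in either formulation. For example, let a fair `REINFORCE` coin choose the sign of $\pm\sin(\theta/u)$. The witness vanishes, but the estimator $\pm\cos(\theta/u)/u$ has no mean.

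**Example 4.3 (failure on a set of positive measure).** Construct the Smith–Volterra–Cantor set $C\subset[0,1]$ as follows. At stage $n\ge1$, remove a central open gap of length $4^{-n}$ from each of the $2^{n-1}$ remaining intervals. Then $|C|=1/2$. Write $c_{n,i}$ for the centres of these gaps, and set
$$G_0=0,\qquad G_n(\theta)=2^{1-n}\sum_i\sigma\big(16^n(\theta-c_{n,i})\big).$$
A recursive program can draw $n\ge0$ with probability $2^{-n-1}$ and return $2^{n+1}(G_{n+1}-G_n)$.

Let $F(\theta)=2|C\cap[0,\theta]|$. Each of the $2^{n-1}$ intervals contributes $2^{1-n}$ to the growth of $F$. At most one contains $\theta$, and the centres of the others are at distance at least $4^{-n}/2$ from $\theta$. Therefore
$$|G_n-F|\le2^{1-n}+e^{-4^n/2}.$$
The program's output is thus bounded, and $L=F$.

Unless $\theta$ lies in a stage-$n$ gap, $0\le G_n'(\theta)\le16^ne^{-4^n/2}$. Each $\theta$ lies in at most one gap. So at every $\theta\in(0,1)$ the estimator is bounded, with mean $\lim_nG_n'(\theta)=0$. However, $L'=2$ almost everywhere on $C$.

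## 5 Correctness Almost Everywhere

Example 4.3 hides the growth of the loss in steep steps. We now identify a class of programs that cannot do this.

### 5.1 Programs of Finite Rank

**Definition 5.1 (finite rank).** A program has *finite rank* if one finite-dimensional space $V$ of analytic functions on $I$ contains $S(\cdot,\omega)$ and $Y(\cdot,\omega)$ for every trace $\omega$.

Here is a sufficient condition. The program first computes finitely many smooth values $e_0=1,e_1(\theta),\dots,e_k(\theta)$. It then runs arbitrary recursive, higher-order code, subject to three restrictions:

- Each coin or geometric parameter is one of the $e_j$, or is independent of $\theta$.
- Each normal mean is a linear combination of the $e_j$, and each scale is a multiple of one of them.
- The return value is a polynomial of bounded degree in the $e_j$.

All coefficients may be arbitrary non-smooth values computed during the run. Then $\log W$ is a linear combination of functions among $\log e_j$, $\log(1-e_j)$ and $e_ie_j/e_l^2$, so the program has finite rank.

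This covers `walk`, stochastic grammars with finitely many rules, and tabular or linear-Gaussian policies in environments that do not depend on $\theta$.

### 5.2 Controlling a Single Trace

We first prove the form of Remez's inequality that we need.

**Lemma 5.2.** *Let $U\ne\{0\}$ be a finite-dimensional space of analytic functions on $I$. There is a locally finite set $N\subset I$ with the following property. For every compact interval $I_0\subset I\setminus N$ and every $\eta>0$, there is $c>0$ such that, for all intervals $J\subset I_0$ and all $v\in U$,*
$$|v|\ge c\,\sup_J\big(|v|+|J|\,|v'|\big)$$
*outside a subset of $J$ of measure at most $\eta|J|$.*

*Proof.* Let $r=\dim U$. The Wronskian of a basis is analytic and not identically zero. Let $N$ be its zero set. On $I_0$, every $v\in U$ solves one equation
$$v^{(r)}=\sum_{j<r}a_jv^{(j)}$$
with analytic coefficients. For $J=[a,a+\ell]$, the function $u(s)=v(a+\ell s)$ solves
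$$u^{(r)}(s)=\sum_{j<r}\ell^{r-j}a_j(a+\ell s)\,u^{(j)}(s),\qquad 0\le s\le1.$$

Consider all solutions whose initial vector $(u(0),\dots,u^{(r-1)}(0))$ has norm $1$. Let $a$ and $a+\ell$ range over $I_0$, with $\ell\ge0$. By continuous dependence on parameters, these solutions form a compact set $\mathcal K\subset C^1[0,1]$. Each is analytic and nonzero, so it has finitely many zeros.

For $u\in\mathcal K$, choose $c_u>0$ with $|\{|u|\le2c_u\}|\le\eta$. Every $w$ within uniform distance $c_u$ of $u$ satisfies $|\{|w|\le c_u\}|\le\eta$. A finite subcover gives one threshold for all of $\mathcal K$. Divide it by a bound on $|u|+|u'|$ over $\mathcal K$, and rescale. ∎

For a program of finite rank, let $U$ be spanned by the constants, $V$, the derivatives of elements of $V$, and the products of two elements of $V$. Fix $\eta=1/32$, and take $I_0$ and $c$ from Lemma 5.2.

**Lemma 5.3 (no hidden steps).** *There is a constant $B$ with the following property. Let $\omega$ be any trace, $J\subset I_0$ an interval, and $E$ a measurable set with $|J\setminus E|\le\eta|J|$. Then some constant $m$ satisfies*
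$$|f(\theta,\omega)-m|\le B\int_{E\cap J}|f'(\cdot,\omega)|$$
*for all $\theta\in J$ outside a set of measure at most $|J|/8$.*

*Proof.* Suppress $\omega$. Put $D=\int_{E\cap J}|f'|$ and $\Lambda=(1+1/c)/c$. We have $f'=Wv$, where $v=Y'+SY\in U$.

*Case 1: $|J|\sup_J|S|\le\Lambda$.* Then $W$ varies by a factor of at most $e^\Lambda$ on $J$. Apply Lemma 5.2 to $v$. On a subset of $E\cap J$ of measure at least $|J|/2$, we get $|f'|\ge ce^{-\Lambda}\sup_J|f'|$. The oscillation of $f$ on $J$ is therefore at most
$$|J|\sup_J|f'|\le2e^\Lambda D/c.$$
Take $m$ to be any value of $f$ on $J$.

*Case 2: $|J|\sup_J|S|>\Lambda$.* Apply Lemma 5.2 to $S$ and to $Y$. Outside a set of measure $2\eta|J|$, we have $|J||S|\ge c\Lambda$ and $|J||Y'|\le|Y|/c$. There,
$$|J||f'|\ge(c\Lambda-1/c)\,W|Y|=|f|.$$
By Markov's inequality, $|J||f'|\le D/\eta$ on $E\cap J$ outside a set of measure $\eta|J|$. Thus $|f|\le D/\eta$ on $J$ outside a set of measure $4\eta|J|=|J|/8$. Take $m=0$. ∎

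### 5.3 Correctness

The *approximate derivative* of $L$ at $a$ is the limit of its difference quotients along a measurable set of density $1$ at $a$. It equals $L'(a)$ whenever the latter exists.

**Theorem 5.4 (correctness almost everywhere).** *Suppose the program has finite rank. For almost every admissible $a$,*
$$\int\left|\frac{f(b,\omega)-f(a,\omega)}{b-a}-f'(a,\omega)\right|d\mu\longrightarrow0\tag{3}$$
*as $b\to a$ along a set of admissible parameters of density $1$ at $a$. In particular, $g(a)$ is the approximate derivative of $L$. ADEV is correct at almost every admissible parameter where $L$ is differentiable.*

*Proof.* Countably many intervals $I_0$ cover $I\setminus N$, so we work in one of them.

*Step 1: Truncate the traces.* Choose increasing sets $\Omega_j$ of finite measure, with union $\Omega$, such that $\sup_{I_0}|f'|\le j$ on $\Omega_j$. Put
$$H_j(\theta)=\int_{\Omega\setminus\Omega_j}|f'(\theta,\omega)|\,d\mu.$$
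At every admissible parameter, $H_j\to0$. By Egorov's theorem, it suffices to treat a measurable set $E\subset I_0$ of admissible parameters on which $\gamma_j=\sup_EH_j\to0$.

For $r>0$, let $E_r$ consist of the points $a\in E$ such that $|J\setminus E|\le\eta|J|$ for every interval $J$ of length at most $r$ with endpoint $a$. This set is closed in $E$. By Lebesgue's density theorem, almost every point of $E$ belongs to some $E_{1/n}$ and is a density point of it.

*Step 2: Chain the intervals.* Take $a<b$ in $E_r$ with $b-a\le r$, and fix a trace. Define
$$J_k=[a,\ a+2^{-k}(b-a)],\qquad \widehat J_k=[b-2^{-k}(b-a),\ b].$$
Lemma 5.3 gives constants $m_k$ on $J_k$, with error bounds $\varepsilon_k=B\int_{E\cap J_k}|f'|$.

The exceptional sets for $J_k$ and $J_{k+1}$ have total measure at most $3|J_{k+1}|/8$. Some point of $J_{k+1}$ avoids both, so
$$|m_k-m_{k+1}|\le\varepsilon_k+\varepsilon_{k+1}.$$
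Also $m_k\to f(a)$, because $f$ is continuous and $\varepsilon_k\to0$. Hence $|f(a)-m_0|\le2\sum_k\varepsilon_k$. Repeat this with the $\widehat J_k$, starting from the same $m_0$. We obtain
$$|f(b)-f(a)|\le2B\sum_{k\ge0}\left(\int_{E\cap J_k}|f'|+\int_{E\cap\widehat J_k}|f'|\right).$$
The right side involves $f'$ only at parameters in $E$. Integrating over traces and using Tonelli's theorem gives
$$\int_{\Omega\setminus\Omega_j}|f(b)-f(a)|\,d\mu\le8B\gamma_j|b-a|.\tag{4}$$

*Step 3: Pass to the limit.* Fix a density point $a\in E_r$ of $E_r$, and let $b\to a$ in $E_r$ from either side. The part of (3) over $\Omega_j$ tends to $0$ by bounded convergence. By (4), the rest is at most $(8B+1)\gamma_j$. Letting $j\to\infty$ proves (3). ∎

Example 4.3 shows that finite rank cannot be dropped. The program `walk` shows that "almost every" cannot be replaced by "every".

## 6 Pointwise Guarantees from Running Time

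### 6.1 Regular Draws

Fix $\theta_0$ at which the source halts almost surely. In this section, $\mathbb P$ and $\mathbb E$ refer to $\theta_0$.

Number the draws whose densities depend on $\theta$ from $1$ to $T$. Let $\mathcal F_i$ describe the run up to just before draw $i+1$, or the whole run if $T\le i$. Then $T$ is a stopping time.

Let $r_i(h)$ be the density of outcome $i$ at $\theta_0+h$, divided by its density at $\theta_0$. Let $s_i=r_i'(0)$. For $i>T$, set $r_i=1$ and $s_i=0$. Finally, put
$$Z_n=\prod_{i\le n}r_i(h),\qquad S_n=\sum_{i\le n}s_i.$$
Thus $S_T$ is the score at $\theta_0$.

**Definition 6.1 (regular draws).** The program is *regular at $\theta_0$* if there are $C,h_0>0$ such that, for all $i$ and $|h|\le h_0$,
$$\mathbb E[s_i^4\mid\mathcal F_{i-1}]\le C,\qquad \mathbb E[(r_i-1-hs_i)^2\mid\mathcal F_{i-1}]\le Ch^4.$$
It is *nondegenerate* if, for some $c>0$, we have $\mathbb E[s_i^2\mid\mathcal F_{i-1}]\ge c$ on $\{T\ge i\}$ for all $i$.

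Regularity holds if the following are true near $\theta_0$, uniformly over these draws:

- Coin and geometric parameters stay in a compact subset of $(0,1)$.
- Normal scales stay in a compact subset of $(0,\infty)$.
- The first two derivatives of all parameters are bounded.

Indeed, Taylor's formula bounds the second expectation by $h^4\sup_\theta\int(\rho_\theta'')^2/\rho_{\theta_0}$. For $\theta$ close to $\theta_0$, this integrand is a polynomial with bounded coefficients times a uniformly Gaussian or geometric tail, after centring in the normal case. The first bound is similar. For coins both are immediate.

Supports do not depend on $\theta$, so $\mathbb E[r_i\mid\mathcal F_{i-1}]=1$. Regularity then gives $\mathbb E[s_i\mid\mathcal F_{i-1}]=0$ and $\mathbb E[(r_i-1)^2\mid\mathcal F_{i-1}]\lesssim h^2$. In particular, $Z_n$ and $S_n$ are martingales. Here $\lesssim$ hides constants independent of $h$ and $i$.

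**Lemma 6.2 (stopping the likelihood ratio).** *Suppose the program is regular at $\theta_0$. For small $h\ne0$, put $n_h=\lceil h^{-2}\rceil$ and $\varepsilon(h)=h^2\,\mathbb E[T\wedge n_h]$. Let $A_h$ be the set of traces with $T\le n_h$ and*
$$|Z_i-1|\le\tfrac12,\qquad |hS_i|\le1\qquad\text{for all }i\le T.$$
*Then, for $1\le q\le2$,*
$$1-\mathbb P(A_h)\lesssim\varepsilon(h),\qquad 1-\mathbb P_{\theta_0+h}(A_h)\lesssim\varepsilon(h),$$
$$\mathbb E\big[|Z_T-1-hS_T|^q;A_h\big]\lesssim\varepsilon(h).$$

*Proof.* Let $\tau$ be the minimum of $T$, $n_h$ and the first index violating either displayed bound. Martingale increments are orthogonal, and $Z_{i-1}\le3/2$ on $\{i\le\tau\}$. Therefore
$$\mathbb E(Z_\tau-1)^2+\mathbb E(hS_\tau)^2\lesssim h^2\,\mathbb E\tau\le\varepsilon(h).\tag{5}$$
Also $\mathbb P(T>n_h)\le\varepsilon(h)$. Chebyshev's inequality gives the first claim.

On $A_h$ we have $\tau=T$, and $\mathbb EZ_\tau=1$. Hence
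$$1-\mathbb P_{\theta_0+h}(A_h)=\mathbb E[Z_\tau;A_h^c]\le\mathbb P(A_h^c)+\sqrt{\mathbb E(Z_\tau-1)^2\;\mathbb P(A_h^c)}\lesssim\varepsilon(h).$$

On $A_h$, every $r_i=Z_i/Z_{i-1}$ lies in $[1/3,3]$. On that interval, $|x-1-\log x|\lesssim(x-1)^2$. Inserting $\log Z_T=\sum_i\log r_i$ gives, on $A_h$,
$$|Z_T-1-hS_T|\lesssim(Z_\tau-1)^2+\sum_{i\le\tau}\Big((r_i-1)^2+|r_i-1-hs_i|\Big).$$
The right side has expectation $\lesssim\varepsilon(h)$, by (5) and regularity. The left side is at most $3/2$ on $A_h$, so the bound extends to its $q$th power. ∎

### 6.2 A Sufficient Tail Condition

**Theorem 6.3 (pointwise correctness).** *Let $2<p\le\infty$ and $1/p+1/q=1$. Suppose the program halts almost surely at $\theta_0$ and is regular there. Suppose that, on a neighbourhood of $\theta_0$, we have $|Y|+|Y'|\le\overline Y(\omega)$, with the $L^p(\mathbb P_\theta)$ norms of $\overline Y$ bounded.*

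1. *If $\mathbb E|\Delta|<\infty$ and $\mathbb P(T>n)=o(n^{-q/2})$, then ADEV is correct at $\theta_0$.*
2. *Both conditions hold if $\mathbb E\,T^{q/2}<\infty$.*

*Proof.* (1) Since $q/2<1$, summing the tail bound gives $\mathbb E[T\wedge n]=o(n^{1-q/2})$. So $\varepsilon(h)^{1/q}=o(|h|)$.

Write $Y_h=Y(\theta_0+h,\cdot)$. By Hölder's inequality and Lemma 6.2, traces outside $A_h$ contribute $o(|h|)$ to both $L(\theta_0+h)$ and $L(\theta_0)$. Consequently,
$$\begin{aligned}\frac{L(\theta_0+h)-L(\theta_0)}h={}&\mathbb E\Big[\frac{Y_h-Y_0}{h}Z_T;A_h\Big]+\mathbb E[Y_0S_T;A_h]\\&+\frac1h\,\mathbb E\big[Y_0(Z_T-1-hS_T);A_h\big]+o(1).\end{aligned}$$

Each fixed trace belongs to $A_h$ for all small $h$, and on it $Z_T\to1$. The first integrand is bounded by $3\overline Y/2$, so the first term tends to $\mathbb E\,Y'$. The variable $Y_0S_T=\Delta-Y'$ is integrable, so the second term tends to $\mathbb E[Y_0S_T]$. The third is $O(\varepsilon(h)^{1/q}/|h|)=o(1)$, by Hölder's inequality and Lemma 6.2. The limit is $\mathbb E\Delta$.

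(2) The moment bound implies the tail bound. For $\lambda\ge1$, stop $S_n$ at $\lceil\lambda^2\rceil$ and use Chebyshev's inequality to obtain
$$\mathbb P(|S_T|>\lambda)\lesssim\lambda^{-2}\,\mathbb E[T\wedge\lambda^2].$$
For $1\le q<2$, the integral $\int_0^\infty\lambda^{q-3}(T\wedge\lambda^2)\,d\lambda$ is a constant multiple of $T^{q/2}$. Hence $\mathbb E|S_T|^q<\infty$. Hölder's inequality makes $\Delta=Y'+YS_T$ integrable. ∎

Termination and running time are constrained only at $\theta_0$. In particular, $\mathbb ET<\infty$ there is always enough under the theorem's standing assumptions. When $Y$ and $Y'$ are bounded, $\mathbb E\sqrt T<\infty$ is enough.

For instance, Lew et al. [14, Section 9] give a recursive geometric sampler using `flip_ENUM`, whose translation diverges. With any budget its translation halts almost surely. Theorem 6.3 shows that it is correct at every $\theta\in(0,1)$.

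### 6.3 Necessity

**Lemma 6.4.** *Suppose the program is regular and nondegenerate at $\theta_0$, halts almost surely near $\theta_0$, and has $\mathbb E|S_T|<\infty$.*

1. *For $F\in\mathcal F_n$, the function $\theta\mapsto\mathbb P_\theta(F)$ has derivative $\mathbb E[S_n;F]$ at $\theta_0$.*
2. *If $S_n=\mathbb E[S_T\mid\mathcal F_n]$ for all $n$, then $\mathbb P(T>n)=o(n^{-1/2})$.*

*Proof.* (1) We have $\mathbb P_{\theta_0+h}(F)=\mathbb E[Z_n;F]$ and $\mathbb EZ_n^2\le(1+O(h^2))^n$. So $(Z_n-1)/h$ is bounded in $L^2$. It converges pointwise to $S_n$, and therefore also in $L^1$.

(2) Let $S^*=\sup_n|S_n|$. Doob's inequality gives
$$\lambda\,\mathbb P(S^*>\lambda)\le\mathbb E[|S_T|;S^*>\lambda]\longrightarrow0.$$
Integrating this tail bound yields $\mathbb E(S^*\wedge\lambda)^2=o(\lambda)$.

Let $\tau$ be the minimum of $T$, an integer $k>\lambda^2$, and the first $n$ with $|S_n|>\lambda$. For every $b>0$,
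$$S_\tau^2\le2(S^*\wedge\lambda)^2+2b^2+2b^{-2}\sum_{i\le\tau}s_i^4.$$
This follows by separating the last increment and using $s^2\le b^2+s^4/b^2$. Nondegeneracy and regularity now give
$$c\,\mathbb E\tau\le\mathbb ES_\tau^2\le2\,\mathbb E(S^*\wedge\lambda)^2+2b^2+2Cb^{-2}\,\mathbb E\tau.$$
Choose $b^2=4C/c$. Then $\mathbb E\tau=o(\lambda)$, uniformly in $k$. Finally,
$$\mathbb P(T>\lambda^2)\le\mathbb P(S^*>\lambda)+\lambda^{-2}\,\mathbb E\tau=o(1/\lambda).\qquad∎$$

**Theorem 6.5 (exact criterion).** *Under the hypotheses of Lemma 6.4, the following are equivalent.*

1. *ADEV is correct at $\theta_0$ whenever the return value is replaced by a bounded measurable function of the trace.*
2. *$\sqrt n\,\mathbb P(T>n)\to0$.*

*Proof.* Theorem 6.3 with $p=\infty$ gives (2)$\Rightarrow$(1). For the converse, return the indicator of $F\in\mathcal F_n$. The estimator has mean $\mathbb E[S_T;F]$, while the loss has derivative $\mathbb E[S_n;F]$ by Lemma 6.4(1). These agree for all $F$ and $n$, so Lemma 6.4(2) applies. ∎

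**Example 6.6 (the program `walk`).** Let $X_n$ be the position of the walk. If $\theta\ne1/2$, Hoeffding's inequality shows that $T$ has exponential tails. Since $|\Delta|\le T/\min(\theta,1-\theta)$, the estimator has all moments.

At $\theta=1/2$, the time $T$ is at most the first passage time to $1$. Hence $\mathbb P(T>n)=O(n^{-1/2})$. Here $\Delta=2X_T$. The walk exits through the lower boundary at time $n$ with probability at most $e^{-8\sqrt n}$, and then $|X_T|\le n$. So all moments are finite, and
$$\mathbb E\Delta\ge2-2\sum_{n\ge1}(n+1)e^{-8\sqrt n}>1.99.$$
The program is regular and its loss is constant. Thus, for $p=\infty$, the $o$ in Theorem 6.3 cannot be weakened to $O$.

## 7 Summary: Correctness for the Recursive Language

The following guarantees hold for every enumeration budget.

| Programs | Further hypothesis | Guarantee |
|---|---|---|
| Admissible throughout $I$ | Condition (2) at $\theta_0$ | Correct at $\theta_0$ |
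| Admissible throughout $I$ | None | Correct outside a meagre set |
| Finite rank | None | $g$ is the approximate derivative at almost every admissible parameter |
| Regular, with the $L^p$ bound of Theorem 6.3 | $\theta_0$ admissible and $\mathbb P_{\theta_0}(T>n)=o(n^{-q/2})$ | Correct at $\theta_0$ |

Combining Sections 5 and 6 also yields ordinary differentiability almost everywhere.

**Corollary 7.1.** *Suppose the program has finite rank, and at every point of $I$ halts almost surely and is regular and nondegenerate. Suppose $|Y|+|Y'|$ is bounded on $I_0\times\Omega$ for each compact $I_0\subset I$. Then, at almost every parameter where the score is integrable, $L$ is differentiable and ADEV is correct.*

*Proof.* Apply Theorem 5.4 with the return value replaced by $1$. At almost every parameter with integrable score, (3) shows that $\mathbb P_\theta(F)$ has approximate derivative $\mathbb E[S_T;F]$, simultaneously for all events $F$. By Lemma 6.4(1), $S_n=\mathbb E[S_T\mid\mathcal F_n]$. Lemma 6.4(2) gives the tail condition. The original estimator $Y'+YS_T$ is integrable, so Theorem 6.3 applies with $p=\infty$. ∎

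## 8 Related Work

**Differentiating expected values of programs.** The language, the estimators and the problem of recursion come from Lew et al. [14]. They observe that replacing enumeration by sampling repairs their geometric example. Our budget automates that replacement, and Lemma 3.2 is a Rao–Blackwell argument.

Becker et al. [3] build programmable variational inference on ADEV. Khajwal, Ong and Wagner [12] use types to justify reparameterization gradients of smoothed, non-recursive programs. GradInf [1] constructs new estimators from couplings and inference, and appeals to standard conditions for exchanging derivative and expectation. Forré [7] gives a categorical setting in which the pathwise gradient requires a separate integrability hypothesis. Our results concern the conditions under which this exchange is valid.

**Recursion and almost-everywhere correctness.** Mazza and Pagani [16] prove that deterministic AD in PCF is correct almost everywhere. Mak et al. [15] and Huot et al. [10] prove almost-everywhere differentiability of densities of recursive probabilistic programs. Lemma 3.1 uses symbolic execution in the manner of [15].

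Such results do not transfer to expectations. In Example 4.3, every trace is analytic and is differentiated exactly. Theorem 5.4 gives a class for which the transfer does hold. Ehrhard [6] relates derivatives in a model of discrete probabilistic PCF to expected running times.

**Exchanging limits.** Domination and uniform integrability are standard tools in gradient estimation [13]. Talvila [18] characterizes differentiation under the integral through an exchange of iterated integrals. The category argument in Theorem 4.1 is the classical one of Osgood and Baire; compare Darji [5] on limits of differentiable functions.

The closest classical relative of Theorem 5.4 is Fubini's theorem on termwise differentiation of monotone series. Our terms need not be monotone. The proof combines a Remez-type inequality [17] with the telescoping argument familiar from Poincaré inequalities [9].

**Likelihood ratios at stopping times.** Glynn and L'Ecuyer [8] justify likelihood-ratio gradients for stochastic recursions through regeneration. Differentiability in quadratic mean [11] is the classical route for square-integrable outputs.

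The square-root threshold comes from martingale theory. Burkholder and Gundy [4] obtain Wald's identity under a square-root moment. Azéma, Gundy and Yor [2] characterize uniform integrability of $L^1$-bounded continuous martingales by the tail of their quadratic variation. Lemma 6.4(2) is a discrete version of one direction of that result, and `walk` adapts the usual counterexample to Wald's identity.

Those theorems concern a martingale under one measure. Theorems 6.3 and 6.5 turn the threshold into a criterion for differentiating the expectation as the measure changes. We know of no earlier version of that criterion, or of Theorem 5.4.

## 9 Discussion

**Multivariate functions.** Each theorem applies to a partial derivative once the other coordinates are fixed as constants. For Theorem 5.4, finite rank is needed only along the coordinate line under consideration.

**Limitations.** Admissibility refers to the estimator with all coins sampled. We therefore do not cover programs whose estimator acquires a mean only through cancellation between enumerated branches. We retain ADEV's ban on comparing smooth values.

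Finite rank generally excludes neural policies with continuous inputs, although Theorems 4.1 and 6.3 can still apply to them. The exponent in Theorem 6.3 is proved sharp only for $p=\infty$. Finally, our guarantees concern termination and unbiasedness. They do not bound the estimator's variance or expected cost.

## References

1. G. Arya, M. Huot, M. Schauer, A. K. Lew and F. A. Saad. GradInf: Gradient estimation as probabilistic inference. *PACMPL* 10 (PLDI), 2026.
2. J. Azéma, R. F. Gundy and M. Yor. Sur l'intégrabilité uniforme des martingales continues. *Séminaire de Probabilités XIV*, 1980.
3. M. R. Becker, A. K. Lew, X. Wang, M. Ghavami, M. Huot, M. C. Rinard and V. K. Mansinghka. Probabilistic programming with programmable variational inference. *PACMPL* 8 (PLDI), 2024.
4. D. L. Burkholder and R. F. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Mathematica* 124, 1970.
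5. U. B. Darji. Limits of differentiable functions. *Proceedings of the AMS* 124, 1996.
6. T. Ehrhard. Differentials and distances in probabilistic coherence spaces. *FSCD*, 2019.
7. P. Forré. Sample-smooth spaces: A convenient category for differentiable probabilistic programming. arXiv:2609.26270, 2026.
8. P. W. Glynn and P. L'Ecuyer. Likelihood ratio gradient estimation for stochastic recursions. *Advances in Applied Probability* 27, 1995.
9. P. Hajłasz and P. Koskela. Sobolev met Poincaré. *Memoirs of the AMS* 145, 2000.
10. M. Huot, A. K. Lew, V. K. Mansinghka and S. Staton. ωPAP spaces: Reasoning denotationally about higher-order, recursive probabilistic and differentiable programs. *LICS*, 2023.
11. I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
12. B. Khajwal, C.-H. L. Ong and D. Wagner. Fast and correct gradient-based optimisation for probabilistic programming via smoothing. *ESOP*, 2023.
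13. P. L'Ecuyer. A unified view of the IPA, SF, and LR gradient estimation techniques. *Management Science* 36, 1990.
14. A. K. Lew, M. Huot, S. Staton and V. K. Mansinghka. ADEV: Sound automatic differentiation of expected values of probabilistic programs. *PACMPL* 7 (POPL), 2023.
15. C. Mak, C.-H. L. Ong, H. Paquet and D. Wagner. Densities of almost surely terminating probabilistic programs are differentiable almost everywhere. *ESOP*, 2021.
16. D. Mazza and M. Pagani. Automatic differentiation in PCF. *PACMPL* 5 (POPL), 2021.
17. E. J. Remez. Sur une propriété des polynômes de Tchebycheff. *Comm. Inst. Sci. Kharkow* 13, 1936.
18. E. Talvila. Necessary and sufficient conditions for differentiating under the integral sign. *American Mathematical Monthly* 108, 2001.
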